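\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\P{\mathcal{P}}
\def\En{\mathcal{E}}
\def\ee{\mathrm{e}}
\def\Op{\mathrm{O}_{\mathrm{p}}}
\def\op{\mathrm{o}_{\mathrm{p}}}
\def\re{\operatorname{Re}}

\newtheorem{proposition}{Proposition}[section]

\title{How closely the jackknife and infinitesimal jackknife variance estimators agree for trimmed L-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a trimmed L-statistic with a H\"older weight function of order $h\in(0,1)$, the jackknife and infinitesimal jackknife variance estimators are known to differ by $\Op(n^{-h})$. We ask how far this bound improves, for all such weights, when each weight is allowed an exceptional set of sample sizes of density zero. The bound becomes $\op(n^{-h})$ if and only if the support of the population is an interval. The exponent can be raised if and only if the quantile measure has positive correlation dimension $d$, and the best exponent is $h+d/2$ when $d/(1+d)\le h\le 1-d$. Over the populations whose quantile function has a H\"older derivative of order $\beta\in(0,1]$, the best exponent is $\min\{2h,(1+h+\beta)/2,1\}$. Over the populations of dimension at least $d$, our upper and lower bounds meet except in a region where $0<d<1$ and $h<0.382$.
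\end{abstract}

\section{Introduction}

The subject of this note is the size of the difference
\[
 \Delta_n \ = \ v_{jack}-v_{ijack}
\]
between the jackknife and infinitesimal jackknife estimates of the variance of a trimmed L-statistic. Gottlieb (2003) showed that
\begin{equation}\label{known}
 \Delta_n \ = \ \Op(n^{-h})
\end{equation}
when the weight function is H\"older continuous of order $h$. We prove lower bounds that limit any improvement of (\ref{known}), and an upper bound that reaches those limits in most cases.

The question arises when one attaches a standard error to a smoothly trimmed mean and wants to know how reliable that standard error is. The two estimators have the same limit theory on the scale $n^{-1/2}$ provided that $\Delta_n=\op(n^{-1/2})$. The bound (\ref{known}) guarantees this only for $h>1/2$, and it takes no account of the population being sampled.

The infinitesimal jackknife is due to Jaeckel (1972), and Beran (1984) proved its equivalence to the jackknife for functionals with two well-behaved derivatives. For L-statistics, Gardiner and Sen (1979) studied the limit law of $v_{ijack}$, and Parr and Schucany (1982) studied $v_{jack}$. Gottlieb (2001) obtained equivalence for weights with a H\"older derivative. We know of no bound for H\"older weights better than (\ref{known}), and of no earlier lower bound.

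We shall see that (\ref{known}) cannot be improved along the whole sequence of sample sizes, for any nondegenerate population. The sample sizes responsible may be very rare, however. If a set of density zero is discarded, then $\Op$ may be replaced by $\op$ for all weights exactly when the support of the population has no gaps. Moreover, the exponent $h$ may then be replaced by any number less than
\begin{equation}\label{gamma}
 \gamma \ = \ \min\Big\{\,h+\frac d2,\ \ \frac{(3+d)h}{2},\ \ \frac{1+h+\beta}{2},\ \ 1\,\Big\}.
\end{equation}
Here $d\in[0,1]$ is the correlation dimension of the measure $dQ$, where $Q$ is the quantile function, and $\beta$ is a H\"older exponent of $Q'$, taken to be $0$ if there is none.

The first entry of (\ref{gamma}) cannot be exceeded at any individual population. The third and fourth cannot be exceeded over the corresponding classes of populations, and neither can $2h$, which is the second entry when $d=1$. In particular, for densities that are locally bounded away from zero on an interval of support, $\Delta_n=\op(n^{-1/2})$ is guaranteed at almost all sample sizes if and only if $h>1/4$. We do not determine the best exponent for a class when $0<d<1$ and the second entry is strictly the smallest.

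Several ideas in the proofs are borrowed. That a quadrature rule is more accurate for a typical number of nodes than for the worst one goes back to Bakhvalov in 1961; see Kritzer, Kuo, Nuyens and Ullrich (2019), who treat unshifted rules for smoothness greater than $1/2$. We use their device of counting the divisors of a frequency. In our problem the quadrature weights are the sample spacings, which are random, change with $n$, and may be very uneven. The main new estimate, (\ref{sieve}) below, deals with such weights. Its proof uses a Sobolev inequality as in the large sieve of Gallagher (1967). The connection between averaged Fourier transforms and the atoms or dimension of a measure is familiar from Wiener's theorem and from Strichartz (1990).

Section~\ref{defs} expresses both estimators in terms of spacings. Section~\ref{upper} contains the upper bound, and Sections~\ref{given} and~\ref{class} contain the lower bounds.

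\section{Background and definitions}\label{defs}

Throughout, $0<h<1$, and $p$ is a probability measure on $\RR$ that is not a point mass. Its cdf is $P$ and its left-continuous quantile function is $Q$. A {\it weight of order $h$} is a real function $\ell$ on $\RR$ that is H\"older continuous of order $h$ and vanishes outside $[\alpha,1-\alpha]$ for some $\alpha>0$. The associated L-functional and its influence function are
\[
 L(p)=\int_0^1 Q(s)\ell(s)\,ds,\qquad
 \phi_p(x)=-\int \ell(P(y))\big(1\{x\le y\}-P(y)\big)\,dy .
\]
(Gottlieb also considers the variant $\int x\,\ell(P(x))\,p(dx)$, which is not treated here.) Let $\epsilon_n$ be the empirical measure of $n$ iid observations from $p$, and let $\epsilon_{ni}$ be the empirical measure with the $i$th observation deleted. Then $v_{jack}$ is the sample variance, with divisor $n-1$, of the pseudovalues $nL(\epsilon_n)-(n-1)L(\epsilon_{ni})$, and $v_{ijack}=\int\phi_{\epsilon_n}^2\,d\epsilon_n$.

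The {\it quantile measure} $\mu$ on $(0,1)$ is defined by $\mu([s,t))=Q(t)-Q(s)$. It has no atoms if and only if the support of $p$ is an interval. Its (lower) {\it correlation dimension} $d(p)$ is the supremum of those $d\ge0$ such that, for each compact interval $J\subset(0,1)$,
\begin{equation}\label{dim}
 \sum_{j=0}^{m-1}\mu\Big(J\cap\big[\tfrac jm,\tfrac{j+1}m\big)\Big)^2 \ = \ O(m^{-d})
 \qquad (m\to\infty).
\end{equation}
The Cauchy--Schwarz inequality gives $d(p)\le1$. If $Q$ is locally H\"older continuous of order $d$ then $d(p)\ge d$, and if the support has a gap then $d(p)=0$. For the density proportional to $|x|^k$ on $[-1,1]$, with $k>1$, direct calculation gives $d(p)=2/(k+1)$. Thus every value in $[0,1]$ occurs.

For $0\le d\le1$ let $\P(d,0)$ be the class of populations with $d(p)\ge d$. For $0<\beta\le1$ let $\P(1,\beta)$ be the class for which $Q'$ exists and is locally H\"older continuous of order $\beta$ on $(0,1)$. The notation $\P(d,\beta)$ always refers to one of these two cases.

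A limit statement holds {\it for almost all $n$} if it holds along a nonrandom set of integers of density one. The {\it best exponent} of a class is the supremum of those $\theta$ such that, for every population in the class and every weight of order $h$, $\Delta_n=\op(n^{-\theta})$ for almost all $n$. The exceptional set may depend on the weight and the population. The class may consist of a single population.

Write the observations as $x_i=Q(U_i)$ with $U_i$ iid uniform, and let $G_n$ be the empirical cdf of the $U_i$. The spacings are
\[
 D_i \ = \ x_{(i+1)}-x_{(i)} \ = \ \mu\{s:G_n(s)=i/n\},\qquad 1\le i<n .
\]
With $K(x,y)=x\wedge y-xy$, set
\[
 Y_n(f)=\sum_i f(\tfrac in)D_i,\qquad
 V_n(f,g)=\sum_{i,j}f(\tfrac in)g(\tfrac jn)K(\tfrac in,\tfrac jn)D_iD_j ,
\]
and for real $\nu>1$ set
\[
 A_\nu\ell(x)=\int_0^1\ell\Big(x+\frac{x-u}{\nu-1}\Big)\,du .
\]
Thus $A_n\ell(i/n)$ is the average of $\ell$ over $[\frac{i-1}{n-1},\frac i{n-1}]$.

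Up to terms that do not depend on $k$, the value $\phi_{\epsilon_n}(x_{(k)})$ is $-\sum_{i\ge k}\ell(i/n)D_i$, and the pseudovalue for $x_{(k)}$ is $-\sum_{i\ge k}A_n\ell(i/n)D_i$. If $k$ is uniform on $\{1,\dots,n\}$, the covariance of $1\{k\le i\}$ and $1\{k\le j\}$ is $K(i/n,j/n)$. This gives the familiar formulas
\begin{equation}\label{formulas}
 v_{ijack}=V_n(\ell,\ell),\qquad v_{jack}=\frac n{n-1}V_n(A_n\ell,A_n\ell).
\end{equation}
Consequently
\begin{equation}\label{difference}
 \Delta_n \ = \ \frac{1}{n-1}V_n(A_n\ell,A_n\ell)+V_n(A_n\ell-\ell,\ A_n\ell+\ell),
\end{equation}
from which (\ref{known}) can be read off.

Below, $\|\cdot\|$ is the supremum norm, $[\,\cdot\,]_h$ is the H\"older seminorm, and $\ee(x)=\exp(2\pi\mathrm{i}x)$. Positive constants $c$ and $C$ may depend on the weight and the population, but not on the sample size.

\section{Almost all sample sizes}\label{upper}

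\begin{proposition}\label{Upper}
Let $\ell$ be a weight of order $h$. Suppose that either
\begin{itemize}
\item[(a)] $p\in\P(d,\beta)$ and $0<\theta<\gamma$, with $\gamma$ as in (\ref{gamma}); or
\item[(b)] the support of $p$ is an interval and $\theta=h$.
\end{itemize}
Then
\[
 \frac1N\sum_{N\le n<2N}\EE\min\{|\Delta_n|,1\} \ = \ o(N^{-\theta}),
\]
and $\Delta_n=\op(n^{-\theta})$ for almost all $n$.
\end{proposition}

\noindent{\bf Proof}:\quad The second assertion follows from the first, since a nonnegative sequence whose Ces\`aro means tend to zero converges to zero along a set of density one. Let $N$ be large, let $n$ range over $[N,2N)$, and write $\langle X_n\rangle=N^{-1}\sum_n\EE|X_n|$.

\medskip
\noindent{\it Step 1. Reduction to a linear functional of a Poisson process.}
Multiply $\mu$ by a smooth nonnegative function that equals $1$ on $[\alpha/2,1-\alpha/2]$ and vanishes outside $[a,1-a]$, where $a=\alpha/4$. This leaves (\ref{formulas}) unchanged when $\sup_s|G_n(s)-s|\le a$, an event whose complement has exponentially small probability. We may therefore suppose that $\mu$ is finite and supported in $[a,1-a]$, and estimate $\langle\Delta_n\rangle$. If $\beta>0$, then $\mu$ now has a density $q$ that is H\"older continuous of order $\beta$ on $\RR$.

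For a function $f$ of period $1$, let $\|f\|_*$ be the largest of
\[
 N^h\|f\|,\qquad [f]_h,\qquad N\sup_{|I|\le1}|I|^{-h}\Big|\int_I f\Big|,
\]
where $I$ denotes an interval. Functions on $[0,1]$ that vanish near both endpoints will be extended periodically. For such an $f$,
\begin{equation}\label{product}
 \|fw\|_*\le Cr^{1-h}\|f\|_*\qquad\text{if } |w|\le1,\ |w'|\le\pi r,\ 1\le r\le N .
\end{equation}
To bound the third quantity here, cut $I$ into pieces of length at most $1/r$ and integrate by parts on each. The other two are immediate.

For $\nu\in[N,2N]$ and $u\in[0,1]$, put $\delta=1/(\nu-1)$ and
\[
 b_{\nu,u}(x)=\ell(x+(x-u)\delta)-\ell(x),\qquad 0\le x\le1.
\]
We claim that $\|b_{\nu,u}\|_*\le C$. Only the integrals over intervals $I\subset[0,1]$ with $|I|\ge\delta$ need attention. Let $\tilde\ell$ be $\ell$ minus its value at a point of $I$. The integral equals $(1+\delta)^{-1}\int_{I'}\tilde\ell-\int_I\tilde\ell$, where the endpoints of $I'$ are within $\delta$ of those of $I$. It is $O(\delta|I|^h)$, as claimed.

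The function $b_\nu=A_\nu\ell-\ell=\int_0^1b_{\nu,u}\,du$ satisfies
\[
 (\nu-1)\,\partial_\nu b_\nu(x)=b_\nu(x)-x\,b_{\nu,0}(x)-(1-x)\,b_{\nu,1}(x),
\]
so $\|b_\nu\|_*+N\|\partial_\nu b_\nu\|_*\le C$. Insert in (\ref{difference}) the expansion
\[
 K(x,y)=\sum_{r\ge1}\frac{2\,s_r(x)s_r(y)}{\pi^2r^2},\qquad s_r(x)=\sin\pi rx .
\]
Since $b_n=b_N+\int_N^n\partial_\nu b_\nu\,d\nu$, the result is
\[
 |\Delta_n|\le\frac CN+C\sum_{r\le N}\frac1{r^2}
 \Big(|Y_n(b_Ns_r)|+\int_N^{2N}|Y_n(s_r\,\partial_\nu b_\nu)|\,d\nu\Big).
\]
The functions on the right no longer depend on $n$.

Let $\Pi$ be a Poisson process of rate $n$, and define
\[
 Z_n(f)=\int f(\Pi_s/n)\,\mu(ds).
\]
If $f(0)=f(1)=0$, then $Y_n(f)$ has the law of $Z_n(f)$ given $\Pi_1=n$. On the time interval $[0,1-a]$, the conditioned process has density at most
$\max_k\PP(\Pi_1-\Pi_{1-a}=k)/\PP(\Pi_1=n)\le C$
with respect to the unconditioned one. Using (\ref{product}) and $\sum r^{-1-h}<\infty$, we obtain
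\begin{equation}\label{reduction}
 \langle\Delta_n\rangle \ \le \ \frac CN+C\sup_{\|f\|_*\le1}\langle Z_n(f)\rangle .
\end{equation}

\medskip
\noindent{\it Step 2. Decomposition by frequency.}
We use Bernstein's inequality and the following standard fact. If $\varphi$ is smooth with compact support, the Fourier multiplier $\varphi(\lambda/M)$ is bounded for $\|\cdot\|$, with a bound that depends only on the size of the support and the $C^2$ norm of $\varphi$.

Fix a smooth even function $\Theta_1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $M=2,4,8,\dots$ put $\Theta_M(\lambda)=\Theta_1(\lambda/M)-\Theta_1(2\lambda/M)$. The letters $M$ and $\Lambda$ will denote powers of two, including $1$. Let $f_M$ have Fourier coefficients $\hat f(\lambda)\Theta_M(\lambda)$. If $\|f\|_*\le1$, then $f=\sum_Mf_M$ and
\begin{equation}\label{pieces}
 \|f_M\| \ \le \ C\min\{M^{-h},\ M^{1-h}/N\}.
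\end{equation}
The first bound comes from $[f]_h\le1$. The second holds because $|\hat f(0)|\le1/N$ and $f-\hat f(0)$ has a periodic antiderivative with H\"older seminorm at most $C/N$.

The functional $Z_n$ sees only the values of a function on $\ZZ/n$, where frequencies that are congruent modulo $n$ cannot be distinguished. Fix a smooth even $\chi$, supported in $[-3/4,3/4]$, with $\sum_j\chi(\xi-j)=1$. For a trigonometric polynomial $f$ put
\[
 T_nf(x)=\sum_\lambda\hat f(\lambda)\chi(\tfrac\lambda n)\ee(\lambda x),\qquad
 R_nf(x)=\sum_{j\ne0}\sum_\lambda\hat f(jn+\lambda)\chi(\tfrac\lambda n)\ee(\lambda x).
\]
Then $f=T_nf+R_nf$ on $\ZZ/n$. By Poisson summation, $T_nf(x)+R_nf(x)=\sum_{i\in\ZZ}f(i/n)\check\chi(nx-i)$, where $\check\chi$ is the inverse Fourier transform. Hence $\|T_nf\|+\|R_nf\|\le C\|f\|$. We shall use the decomposition
\begin{equation}\label{split}
 Z_n(f_M) \ = \ Z_n(T_nf_M)+\sum_{\Lambda\le3N}Z_n\big((R_nf_M)_\Lambda\big).
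\end{equation}
The first term vanishes if $M>3N$, and the sum vanishes if $M<N/8$. The population will enter through the function
\[
 \En(R)=\iint(1+R|s-t|)^{-2}\,\mu(ds)\,\mu(dt).
\]

\medskip
\noindent{\it Step 3. Estimates at one sample size.}
Suppose that all frequencies of $g$ satisfy $M/2\le|\lambda|\le\min\{2M,3n/4\}$. We show that
\begin{equation}\label{mixing}
 \EE|Z_n(g)|^2 \ \le \ C\|g\|^2\,\En(M^2/N),
\end{equation}
and that, if $\beta>0$,
\begin{equation}\label{smooth}
 \EE|Z_n(g)| \ \le \ C\|g\|\,\big(M^{-1}+N^{-1/2}\big)\big(1+M^{1-\beta}\min\{1,N/M^2\}\big).
\end{equation}

The semigroup $S_tg(x)=\EE g(x+\Pi_t/n)$ has generator $\nabla g(x)=n(g(x+1/n)-g(x))$. These operators multiply $\ee(\lambda x)$ by $\exp(-tz_n(\lambda))$ and $-z_n(\lambda)$ respectively, where
\[
 z_\nu(\lambda)=\nu\big(1-\ee(\lambda/\nu)\big).
\]
For $M/4\le|\lambda|\le\min\{4M,7n/8\}$ we have $|z_n|\ge cM$, $|z_n'|\le C$ and $|z_n''|\le C/M$. Thus $\|\nabla^{-1}g\|\le C\|g\|/M$, while Bernstein's inequality gives $\|\nabla g\|\le CM\|g\|$. The Poisson law is unimodal, so the operator $\nabla S_t$ has norm at most $2n\max_k\PP(\Pi_t=k)\le C(n/t)^{1/2}$. Since $S_t$ is a contraction and $S_tg=(\nabla S_{t/4})^4\nabla^{-4}g$, it follows that
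\begin{equation}\label{decay}
 \|S_tg\| \ \le \ C(1+tM^2/N)^{-2}\|g\|.
\end{equation}
By the Markov property, $|\EE\, g(\Pi_s/n)\overline{g(\Pi_t/n)}|\le\|g\|\,\|S_{|t-s|}g\|$. This proves (\ref{mixing}).

For any trigonometric polynomial $g$, set $H_ug=\int_{[u,1]}\nabla S_{s-u}g\,\mu(ds)$. The martingale $S_{s-u}g(\Pi_u/n)$, $0\le u\le s$, gives the representation
\[
 g(\Pi_s/n)=S_sg(0)+\frac1n\int_0^s\nabla S_{s-u}g(\Pi_{u-}/n)\,(d\Pi_u-n\,du).
\]
Integrating against $\mu(ds)$ and using the isometry for stochastic integrals, we get
\begin{equation}\label{isometry}
 \EE|Z_n(g)|^2=|\EE Z_n(g)|^2+\frac1n\int_0^1\EE\,|H_ug(\Pi_u/n)|^2\,du .
\end{equation}

Return to a function $g$ with frequencies as above, and let $\beta>0$. By smoothing, write $q=q_1+q_2$ with $\|q_1\|\le C$, $\|q_1'\|\le CM^{1-\beta}$ and $\|q_2\|\le CM^{-\beta}$. In the term of $H_ug$ containing $q_1$, integrate by parts using $\nabla S_{s-u}g=\partial_sS_{s-u}g$. With (\ref{decay}), this gives
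\[
 \|H_ug\|\le C\|g\|+CM^{1-\beta}\int_0^1\|S_tg\|\,dt
 \le C\|g\|\big(1+M^{1-\beta}\min\{1,N/M^2\}\big).
\]
Since $\EE Z_n(g)=H_0\nabla^{-1}g(0)$, the bound (\ref{smooth}) follows from (\ref{isometry}).

\medskip
\noindent{\it Step 4. An estimate summed over sample sizes.}
Let $f$ be a trigonometric polynomial of degree at most $BN$, with $B\ge1$. Let $\tau$ be the smaller of $B+1$ and the largest number of divisors of an integer in $[1,4BN]$. We show that, for $\Lambda\le3N$,
\begin{equation}\label{sieve}
 \sum_{N\le n<2N}\EE\big|Z_n\big((R_nf)_\Lambda\big)\big|^2
 \ \le \ C\,\tau B\,\Lambda\,\En(\Lambda)\,\|f\|^2 .
\end{equation}
Put $a_\nu(\lambda)=\chi(\lambda/\nu)\Theta_\Lambda(\lambda)$ and
$g_{m,n}(x)=\sum_\lambda\hat f(m+\lambda)a_n(\lambda)\ee(\lambda x)$.
Then $(R_nf)_\Lambda$ is the sum of the $g_{jn,n}$ over $0<|j|\le B+1$. Each integer $m$ equals $jn$ for at most $\tau$ of these pairs $(j,n)$. By the Cauchy--Schwarz inequality in $j$, it suffices to prove that
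\begin{equation}\label{maximal}
 \sum_{m\in\ZZ}\max_n\EE|Z_n(g_{m,n})|^2 \ \le \ C\Lambda\,\En(\Lambda)\,\|f\|^2 .
\end{equation}

We need two inequalities. First, let $c_\nu(\lambda)$ be continuously differentiable in $\nu$ and vanish for $|\lambda|>2\Lambda$. Then
\begin{equation}\label{sobolev}
 \sum_m\max_{N\le\nu\le2N}\Big|\sum_\lambda\hat f(m+\lambda)c_\nu(\lambda)\Big|^2
 \le\frac{C\|f\|^2}N\int_N^{2N}\sum_\lambda\big(|c_\nu|^2+|N\partial_\nu c_\nu|^2\big)\,d\nu .
\end{equation}
Indeed, $\max|F|^2\le CN^{-1}\int_N^{2N}(|F|^2+|NF'|^2)$ for any $C^1$ function $F$ on $[N,2N]$. The inner sum in (\ref{sobolev}) is the $m$th Fourier coefficient of $f(y)\sum_\lambda c_\nu(\lambda)\ee(-\lambda y)$, so Parseval's identity finishes the argument.

Second, let $w_u$ be the Cauchy density with center $u$ and scale $(1+Nu)^{1/2}/N$. It does not depend on $n$. Every trigonometric polynomial $H$ of degree at most $2N$ satisfies
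\begin{equation}\label{dominate}
 \EE|H(\Pi_u/n)|^2 \ \le \ C\int_\RR|H(x)|^2w_u(x)\,dx .
\end{equation}
To see this, let $k$ be the centered Cauchy density of scale $1/N$. Reproducing $H$ by convolution with a Schwartz kernel of width $1/N$ gives $|H|^2\le C|H|^2*k$. The usual bounds on Poisson probabilities give $\PP(\Pi_u=i)\le Cn^{-1}w_u(i/n)$. Both $w_u$ and $k$ vary by bounded factors over distances $1/n$. So the left side of (\ref{dominate}) is at most $C\int|H|^2(w_u*k)$, and $w_u*k\le2w_u$.

Now introduce the entire functions
\[
 F_u(z)=\int_{[u,1]}\exp(-z(s-u))\,\mu(ds).
\]
With $z=z_n(\lambda)$,
\begin{align*}
 \EE Z_n(g_{m,n})&=\sum_\lambda\hat f(m+\lambda)\,a_n(\lambda)F_0(z),\\
 H_ug_{m,n}(x)&=-\sum_\lambda\hat f(m+\lambda)\,a_n(\lambda)\,zF_u(z)\,\ee(\lambda x).
\end{align*}
For $z=z_\nu(\lambda)$ with $|\lambda|\le3\nu/4$ we have
\[
 |z|^2=2\nu\re z,\qquad |N\partial_\nu z|\le C\lambda^2/N\le C\re z,\qquad
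 |a_\nu|+|N\partial_\nu a_\nu|\le C .
\]
Apply (\ref{isometry}), then (\ref{dominate}), and then (\ref{sobolev}) both to the mean and, for each fixed $u$ and $x$, to $H_ug_{m,n}(x)$. The left side of (\ref{maximal}) is found to be at most
\begin{equation}\label{psis}
 \frac{C\|f\|^2}N\int_N^{2N}\sum_{|\lambda|\le2\Lambda}(\Psi+\Psi_1)(z_\nu(\lambda))\,d\nu ,
\end{equation}
where
\begin{align*}
 \Psi(z)&=|F_0(z)|^2+2\re z\int_0^1|F_u(z)|^2du,\\
 \Psi_1(z)&=(\re z)^2\Big(|F_0'(z)|^2+2\re z\int_0^1|F_u'(z)|^2du\Big).
\end{align*}

Expanding the squares and integrating in $u$ gives the identity
\[
 \Psi(z)=\re\iint\exp(-z|s-s'|)\,\mu(ds)\,\mu(ds').
\]
Thus $\Psi$ is harmonic, and it is nonnegative for $\re z\ge0$. If $\re z>0$, consider the circle $|w-z|=\frac12\re z$. By Cauchy's formula, $(\re z)^2|F_u'(z)|^2$ is at most four times the average of $|F_u(w)|^2$ over this circle, on which $\re z\le2\re w$. The mean value property of $\Psi$ now gives $\Psi_1(z)\le8\Psi(z)$. This also holds when $\re z=0$.

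It remains to sum $\Psi(z_\nu(\lambda))$. If $X_t$ is Poisson with mean $\nu t$, then $\exp(-tz_\nu(\lambda))=\EE\,\ee(\lambda X_t/\nu)$. Let $\Phi(x)=\sum_\lambda(1-|\lambda|/(4\Lambda))_+\,\ee(\lambda x)$ be the Fej\'er kernel. Since $\Psi(z_\nu(\lambda))\ge0$ for every $\lambda$,
\[
 \sum_{|\lambda|\le2\Lambda}\Psi(z_\nu(\lambda))
 \le2\iint\EE\,\Phi\big(X_{|s-s'|}/\nu\big)\,\mu(ds)\,\mu(ds').
\]
Here $t=|s-s'|\le1-2a$. Outside an event of probability at most $2\exp(-cNt)$ we have $|X_t/\nu-t|\le at$, and hence $\operatorname{dist}(X_t/\nu,\ZZ)\ge at$. Also $\Phi(x)\le C\Lambda(1+\Lambda\operatorname{dist}(x,\ZZ))^{-2}$ and $\Lambda\le3N$. So the expectation is at most $C\Lambda(1+\Lambda t)^{-2}$, and the sum is at most $C\Lambda\En(\Lambda)$. Substitution in (\ref{psis}) proves (\ref{maximal}) and (\ref{sieve}).

\medskip
\noindent{\it Step 5. Summation in case (a).}
Let $\|f\|_*\le1$. We may assume that $\En(R)\le C\min\{1,R^{-d}\}$. This is clear if $\beta>0$ or $d=0$. Otherwise it follows from (\ref{dim}), with $m=\lceil R\rceil$, after a decrease of $d$ small enough to preserve $\theta<\gamma$.

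By (\ref{pieces}), the terms $Z_n(f_M)$ with $M=1$ or $M>N^2$ contribute at most $C(N^{-1}+N^{-2h})\le CN^{-\gamma}$. There remain $O(\log^2N)$ terms in (\ref{split}).

Consider $Z_n(T_nf_M)$ with $2\le M\le3N$. If $\beta=0$, then (\ref{pieces}) and (\ref{mixing}) bound its mean absolute value by
\[
 CM^{1-h}N^{-1}\min\{1,(N/M^2)^{d/2}\}\ \le\ C\big(N^{-(1+h)/2}+N^{-h-d/2}\big).
\]
If $\beta>0$, use (\ref{smooth}) instead. It gives $CM^{1-h-\beta}/N$ for $M\le N^{1/2}$, and
$C(M^{1-h}N^{-3/2}+M^{-h-\beta}N^{-1/2})$ for $M\ge N^{1/2}$. Each of these bounds is at most $CN^{-\gamma}$.

For the other terms, $N/8\le M\le N^2$. Take $B=8M/N$, so that $\tau=N^{o(1)}$ by the divisor bound. Put
\[
 \xi=\min\{1,(N/\Lambda^2)^{d/2}\},\qquad \eta=(\Lambda^{1-d}/N)^{1/2},\qquad \kappa=\min\{h,1/2\}.
\]
By (\ref{mixing}), or the trivial bound when $\Lambda=1$, and by (\ref{sieve}),
\[
 \big\langle Z_n((R_nf_M)_\Lambda)\big\rangle
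 \le N^{-h+o(1)}B^{-h}\min\{\xi,B^{1/2}\eta\}
 \le N^{-h+o(1)}\,\xi^{1-2\kappa}\eta^{2\kappa}.
\]
The product $\xi^{1-2\kappa}\eta^{2\kappa}$ is nondecreasing for $\Lambda\le N^{1/2}$ and is a constant times a power of $\Lambda$ on $[N^{1/2},3N]$. Evaluating it at the two endpoints bounds it by
$C(N^{-\kappa(1+d)/2}+N^{-d/2})$.
If $h\le1/2$, these two terms give the second and first entries of (\ref{gamma}). If $h>1/2$, then $\kappa(1+d)/2\ge d/2$, so only the first entry is needed. Hence $\langle Z_n(f)\rangle\le N^{-\gamma+o(1)}$ uniformly in $f$, and (\ref{reduction}) completes case (a).

\medskip
\noindent{\it Step 6. Summation in case (b).}
Since $\mu$ has no atoms, $\En(R)\to0$ as $R\to\infty$. Fix a large number $\Gamma$. By (\ref{pieces}), the terms with $M<N/\Gamma$ or $M>\Gamma N$ contribute at most $CN^{-h}(\Gamma^{h-1}+\Gamma^{-h})$. For the remaining $M$ we have $\tau\le8\Gamma+1$. By (\ref{mixing}) and (\ref{sieve}), their total contribution to $\langle Z_n(f)\rangle$ is at most
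\[
 C_\Gamma N^{-h}\Big(\En(N/\Gamma^2)^{1/2}
 +\sum_{\Lambda\le3N}\big(\Lambda\En(\Lambda)/N\big)^{1/2}\Big) \ = \ o(N^{-h}).
\]
Let $N\to\infty$ and then $\Gamma\to\infty$. \hfill$\square$

\section{Lower bounds at a given population}\label{given}

Formulas (\ref{formulas}) show that $v_{ijack}$ depends on the values of $\ell$ on $\ZZ/n$, whereas $v_{jack}$ depends on its integrals between consecutive points of $\ZZ/(n-1)$. A narrow bump of integral zero can therefore change one estimator without changing the other.

\begin{proposition}\label{Given}
Fix $p$ and $h$. In each of the following cases there is a nonnegative weight of order $h$ with the stated property.
\begin{itemize}
\item[(a)] With no further assumption, $n^h\Delta_n$ does not tend to zero in probability.
\item[(b)] If the support of $p$ is not an interval, then for some $c>0$ we have $\PP(|\Delta_n|>cn^{-h})\ge1/2$ on a set of $n$ of positive upper density.
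\item[(c)] If $\theta>h+d(p)/2$ is given, then $n^\theta|\Delta_n|\to\infty$ in probability along a set of upper density one.
\end{itemize}
\end{proposition}

\noindent{\bf Proof}:\quad Choose $\alpha<1/8$ so small that $J=[4\alpha,1-4\alpha]$ has $\mu(J)>0$, and let $J'=[3\alpha,1-3\alpha]$. Let $\Omega_n$ be the event $\sup_s|G_n(s)-s|\le\alpha$. Its probability tends to one, and on it $G_n(J)\subset J'$.

Let $\ell_0\ge0$ be smooth, supported in $[\alpha,1-\alpha]$, and equal to $2$ on $[2\alpha,1-2\alpha]$. Let $\zeta$ be smooth and supported in $[-1,1]$, with $\int\zeta=0$ and $\zeta\ge1$ on $[-1/2,1/2]$. Our weights have the form
\begin{equation}\label{series}
 \ell=\ell_0+\sum_k t_kg_k,\qquad |t_k|\le1 .
\end{equation}
In every case the terms can be grouped into blocks $u_M$, indexed by powers of two, with $\|u_M\|\le CM^{-h}$ and $\|u_M'\|\le CM^{1-h}$. Splitting the sum at $M=1/|x-y|$ shows that $[\ell]_h\le C$. We omit finitely many terms, so that the sum in (\ref{series}) is supported in $[2\alpha,1-2\alpha]$ and bounded by $1$. Then $\ell\ge0$ everywhere and $\ell\ge1$ on $J'$.

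Call $g_k$ {\it hidden at $n$} if it is nonnegative on $\ZZ/n$ and has integral zero between any two consecutive points of $\ZZ/(n-1)$. In that case $v_{jack}$ does not depend on $t_k$, and on $\Omega_n$
\begin{equation}\label{monotone}
 -\frac{\partial\Delta_n}{\partial t_k}=2V_n(g_k,\ell)\ \ge\ 2\alpha^2\mu(J)\,Y_n(g_k).
\end{equation}

Take the $t_k$ to be independent of each other and of the data, with density $\cos^2(\pi t/2)$ on $[-1,1]$. For a finite family of terms hidden at $n$, let $\Sigma^2=\sum_kY_n(g_k)^2$. We claim that, on $\Omega_n$,
\begin{equation}\label{anti}
 \PP\big(|\Delta_n|\le\rho\mid\text{data}\big) \ \le \ C\rho/\Sigma\qquad(\rho>0).
\end{equation}
Differentiate $-\arctan(\Delta_n/\rho)$ in the direction of the unit vector with coordinates $Y_n(g_k)/\Sigma$. By (\ref{monotone}), the derivative is at least $c(\Sigma/\rho)1\{|\Delta_n|\le\rho\}$. The density of $t_k$ vanishes at $\pm1$ and has Fisher information $\pi^2$. Integration by parts and the Cauchy--Schwarz inequality therefore bound the conditional expectation of the derivative by $\pi^2/2$. This proves (\ref{anti}).

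Note that a point $i/n\in J'$ is at distance at least $3\alpha/(n-1)$ from $\ZZ/(n-1)$.

For (a), index the terms by powers of two and take
\[
 g_n(x)=n^{-h}\sum_{i/n\in J'}\zeta\big((nx-i)/\alpha\big).
\]
Then $g_n$ is hidden at $n$, and $Y_n(g_n)\ge n^{-h}\mu(J)$ on $\Omega_n$. For small $c$, (\ref{anti}) gives $\PP(|\Delta_n|\le cn^{-h})\le1/4$ at all large powers of two. By Fatou's lemma, some realization of the coefficients makes the lower limit of the corresponding conditional probabilities at most $1/4$. This proves (a).

For (b) and (c), take as terms the functions $M^{-h}\zeta(Mx-j)$, where $M$ is a power of two and $j/M$ is within $1/M$ of $J'$. Given a large $n$, choose $M\in[n/\alpha,2n/\alpha)$. For each $i/n\in J'$, select the term for which $j$ is nearest to $Mi/n$. Its support is within $3\alpha/(2n)$ of $i/n$, so the selected terms are distinct and hidden at $n$. For this family,
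\begin{equation}\label{Sigma}
 \Sigma^2 \ \ge \ c\,n^{-2h}\sum_{i/n\in J'}D_i^2 .
\end{equation}

In case (b), choose $J$ to contain an atom of $\mu$. Then $\Sigma\ge cn^{-h}$ on $\Omega_n$. Hence, for a smaller $c$, we have $\PP(|\Delta_n|\le cn^{-h})\le1/4$ for all large $n$. By Fatou's lemma, some realization makes the lower limit of the Ces\`aro means of the conditional probabilities at most $1/4$. Those probabilities are then at most $1/2$ on a set of upper density at least $1/2$.

In case (c), choose $d'>d(p)$ and $\theta'$ with $h+d'/2<\theta'<\theta$. For a suitable $J$, the sum in (\ref{dim}) exceeds $m^{-d'}$ for infinitely many $m$. Take such an $m$, and let $m/\log m\le n\le m$. The probability that some cell $[j/m,(j+1)/m)$ contains $k$ or more of the $U_i$ is at most $m/k!$. With probability tending to one, therefore, the sample cuts each cell into at most $1+\log m$ pieces. When this and $\Omega_n$ both occur, the Cauchy--Schwarz inequality within each cell gives
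\[
 \sum_{i/n\in J'}D_i^2 \ \ge \ \frac{m^{-d'}}{1+\log m}.
\]
By (\ref{anti}) and (\ref{Sigma}), $\PP(|\Delta_n|\le n^{-\theta'})\to0$ uniformly over these ranges of $n$. Fatou's lemma gives a realization for which the averages of the conditional probabilities over a subsequence of the ranges tend to zero. By Markov's inequality, those probabilities tend to zero along a set of upper density one. \hfill$\square$

\medskip
Parts (b) of Propositions~\ref{Upper} and~\ref{Given} prove the criterion stated in the introduction: $\Delta_n=\op(n^{-h})$ for almost all $n$, for every weight of order $h$, if and only if the support is an interval.

Next write $d=d(p)$. Propositions~\ref{Upper}(a) and~\ref{Given}(c) show that the best exponent of $p$ exceeds $h$ if and only if $d>0$. They also show that
\[
 \text{the best exponent of $p$ is }\ h+\frac d2\qquad\text{whenever}\qquad \frac d{1+d}\le h\le1-d .
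\]
For example, the density $\frac52x^4$ on $[-1,1]$ has $d=2/5$. With $h=1/2$, its best exponent is exactly $7/10$.

A second obstruction comes from the spacing of the rational numbers, and it is present at every large sample size. Let $\varphi$ now denote Euler's function, and recall that $\varphi(n)/n\ge c/\log\log n$ for large $n$.

\begin{proposition}\label{Farey}
Suppose that $\mu$ dominates a positive multiple of Lebesgue measure on some open interval. Let $r_n=n^{-2h}\varphi(n)/n$. Then there is a nonnegative weight of order $h$ such that
\[
 \lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \PP\big(|\Delta_n|\le\varepsilon r_n\big)=0 .
\]
\end{proposition}

\noindent{\bf Proof}:\quad Keep the notation of the preceding proof. Choose a compact interval $I$ of positive length inside the given open interval, and take $J\supset I$. In (\ref{series}) use
\[
 g_k(x)=k^{-2h}\sum_{j/k\in I,\ \gcd(j,k)=1}\zeta\big(8k^2(x-j/k)\big).
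\]
Distinct fractions with denominators $k$ and $k'$ are at least $1/(kk')$ apart. Hence the bumps with $2^m\le k<2^{m+1}$ have disjoint supports, and they form a block $u_M$ with $M=4^m$. For the same reason, $g_n$ is hidden at $n$, and for $k>n$ the bumps of $g_k$ avoid both $\ZZ/n$ and $\ZZ/(n-1)$. Thus $\Delta_n$ does not depend on any $t_k$ with $k>n$, and the coefficients can be chosen one at a time.

By inclusion and exclusion, the number $m_n$ of reduced fractions $i/n$ in $I$ is asymptotic to $|I|\varphi(n)$. The sum of the corresponding uniform spacings has the Beta$(m_n,n+1-m_n)$ law, so it exceeds $m_n/(2n)$ with probability tending to one. Consequently $Y_n(g_n)\ge cr_n$ on an event $\Omega_n'\subset\Omega_n$ that does not depend on the coefficients and has probability tending to one.

On $\Omega_n'$, (\ref{monotone}) shows that $\Delta_n/r_n$ has derivative at most $-c$ as a function of $t_n$. Therefore $\int_{-1}^1(r_n/|\Delta_n|)^{1/2}dt_n\le C$ on this event, whatever the earlier coefficients are. By Fubini's theorem we can choose a nonrandom $t_n$ such that
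\[
 \EE\big[1_{\Omega_n'}(r_n/|\Delta_n|)^{1/2}\big]\le C .
\]
Markov's inequality completes the proof. \hfill$\square$

\medskip
The proposition applies to the normal and uniform populations. Since $\varphi(n)/n$ has mean value $6/\pi^2$, it exceeds $1/2$ on a set of positive lower density. So for $h\le1/4$ there is a weight for which $\Delta_n=\op(n^{-1/2})$ fails along every set of density one. For $h>1/4$ and $d(p)=1$, Proposition~\ref{Upper} shows that this relation holds for almost all $n$.

\section{Lower bounds over a class of populations}\label{class}

The third entry of (\ref{gamma}) has a different source. The averaging operator $A_n$ displaces the weight function by an amount of order $1/n$. The effect of this displacement is large if $\ell'$ and $Q'$ oscillate in phase on a scale slightly longer than $n^{-1/2}$.

\begin{proposition}\label{Resonance}
Let $0\le\beta<1-h$. There are a nonnegative weight of order $h$ and a population in $\P(1,\beta)$, with $Q'$ continuous and $1/2\le Q'\le3/2$, such that
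\[
 \PP\big(\Delta_n\ge n^{-(1+h+\beta)/2}/\log n\big)\longrightarrow1
\]
along a set of upper density one.
\end{proposition}

\noindent{\bf Proof}:\quad We construct $\ell$ and $q=Q'$ in stages. Start with $q=1$ and a smooth nonnegative weight equal to $2$ on $[1/2,3/4]$. Fix a smooth nonzero function $\psi$ supported in $[1/2,3/4]$, with $0\le\psi\le1$. At stage $k$, replace the current smooth pair $(\tilde\ell,\tilde q)$ by
\[
 \ell(x)=\tilde\ell(x)+\eta\lambda^{-h}\psi(x)\sin\lambda x,\qquad
 q(x)=\tilde q(x)+\eta\lambda^{-\beta}\cos\lambda x ,
\]
where $0<\eta\le2^{-k-1}$ and $\lambda\ge1$. To analyze one stage, fix $\eta$ and let $\lambda\to\infty$, with
\begin{equation}\label{range}
 \lambda^2\log\lambda\ \le\ n\ \le\ \lambda^2\log^2\lambda .
\end{equation}
All estimates below are uniform in this range.

Taylor's theorem gives
\[
 (n-1)(A_n\ell-\ell)(x)=\eta\lambda^{1-h}(x-\tfrac12)\psi(x)\cos\lambda x+O(1).
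\]
Put $w_n(x)=(x-\frac12)\psi(x)\,Y_n\big(K(x,\cdot)(\ell+A_n\ell)\big)$. This random function is nonnegative. Its supremum and Lipschitz constant have nonrandom bounds, and with probability tending to one it exceeds a positive constant on a fixed interval. By (\ref{difference}),
\begin{equation}\label{res}
 (n-1)\Delta_n=\eta\lambda^{1-h}\int_0^1w_n(G_n(s))\cos(\lambda G_n(s))\,q(s)\,ds+O(1).
\end{equation}

Consider first the contribution of $\tilde q$ to the integral. Replacing $\tilde q(s)$ by $\tilde q(G_n(s))$ costs $\Op(n^{-1/2})$. Represent the uniform spacings as $E_i/(E_0+\dots+E_n)$, with independent standard exponentials $E_i$. What remains is
\[
 \frac1{E_0+\dots+E_n}\sum_i(w_n\tilde q)(i/n)\cos(\lambda i/n)\,E_i .
\]
By Kolmogorov's inequality, the partial sums of $\cos(\lambda i/n)E_i$ are uniformly $O(n/\lambda)+\Op(n^{1/2})$. Summation by parts shows that this contribution is $\Op(1/\lambda)=\op(\lambda^{-\beta})$.

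Next, (\ref{range}) implies that $\lambda\sup_s|G_n(s)-s|\to0$ in probability. The rest of the integral in (\ref{res}) is therefore
\[
 \eta\lambda^{-\beta}\Big(\int_0^1w_n(s)\cos^2\lambda s\,ds+\op(1)\Big).
\]
Since $h+\beta<1$ and $\lambda\ge n^{1/2}/\log n$, we conclude that, with probability tending to one,
\begin{equation}\label{stage}
 \Delta_n\ \ge\ c\eta^2\lambda^{1-h-\beta}/n\ \ge\ 2\,n^{-(1+h+\beta)/2}/\log n .
\end{equation}

At stage $k$, choose $\eta$ first. Then choose $\lambda\ge k$ so large that (\ref{stage}) holds with probability at least $1-1/k$ for each $n$ in (\ref{range}). By (\ref{formulas}), $\Delta_n$ is a Lipschitz function of $(\ell,q)$ on bounded sets in the supremum norm, uniformly in $n$ and the $U_i$. We may thus take the later values of $\eta$ so small that all later stages together change $\Delta_n$ by at most half the right side of (\ref{stage}).

The increments of $\ell$ and $q$ have norms $O(\eta)$ in $C^h$ and $C^\beta$ respectively, so the limiting pair has the required regularity. The union of the ranges (\ref{range}) has upper density one. \hfill$\square$

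\medskip
The last entry of (\ref{gamma}) is attained with no roughness at all. Let $p$ be uniform on $[0,1]$. Let $\ell\ge0$ be smooth, symmetric about $1/2$, supported in $[1/3,2/3]$, and of integral one. The function $W(x)=\int K(x,y)\ell(y)\,dy$ satisfies $W''=-\ell$, and $|W'|=1/2$ outside $[1/3,2/3]$. Hence $\sigma^2=\int_0^1\ell W=\int_0^1(W')^2\ge1/6$. From (\ref{difference}) and two integrations by parts,
\begin{equation}\label{one}
 n\Delta_n\ \longrightarrow\ \sigma^2+2\int_0^1(x-\tfrac12)\ell'(x)W(x)\,dx
 \ =\ \tfrac14-2\sigma^2\ \le\ -\tfrac1{12}
\end{equation}
in probability.

\begin{proposition}\label{Summary}
The best exponent of $\P(d,\beta)$ lies between $\gamma$ and
\[
 \gamma^*=\min\Big\{\,h+\frac d2,\ \ 2h,\ \ \frac{1+h+\beta}2,\ \ 1\,\Big\}.
\]
In particular:
\begin{itemize}
\item[(a)] for $0\le\beta\le1$, the best exponent of $\P(1,\beta)$ is $\min\{2h,(1+h+\beta)/2,1\}$;
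\item[(b)] if $h\ge\min\{d/(1+d),\,1/(2+d)\}$, the best exponent of $\P(d,0)$ is $\min\{h+d/2,(1+h)/2\}$.
\end{itemize}
\end{proposition}

\noindent{\bf Proof}:\quad The best exponent is at least $\gamma$ by Proposition~\ref{Upper}. It is at most $h+d/2$ by Proposition~\ref{Given}(c), applied to a member of the class with $d(p)=d$. It is at most $2h$ and at most $1$ by Proposition~\ref{Farey} and (\ref{one}), since the uniform population belongs to every class. If $(1+h+\beta)/2<1$, Proposition~\ref{Resonance} supplies the remaining bound. In cases (a) and (b), both $\gamma$ and $\gamma^*$ equal the stated value. \hfill$\square$

\medskip
The condition in (b) holds for every $d$ once $h\ge(3-\sqrt5)/2=0.3819\ldots$ When $0<d<1$ and the condition fails, we know only that the best exponent of $\P(d,0)$ lies between $(3+d)h/2$ and $\gamma^*$.

\section*{References}

\begin{description}
\item Beran, R. (1984). Jackknife approximations to bootstrap estimates. {\it Ann. Statist.} {\bf 12}, 101--118.

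\item Gallagher, P. X. (1967). The large sieve. {\it Mathematika} {\bf 14}, 14--20.

\item Gardiner, J. C. and Sen, P. K. (1979). Asymptotic normality of a variance estimator of a linear combination of a function of order statistics. {\it Z. Wahrsch. Verw. Gebiete} {\bf 50}, 205--221.

\item Gottlieb, A. D. (2001). Asymptotic accuracy of the jackknife variance estimator for certain smooth statistics. arXiv:math/0109002.

\item Gottlieb, A. D. (2003). Asymptotic equivalence of the jackknife and infinitesimal jackknife variance estimators for some smooth statistics. arXiv:math/0301363.

\item Jaeckel, L. A. (1972). The infinitesimal jackknife. Bell Laboratories Memorandum MM 72-1215-11.

\item Kritzer, P., Kuo, F. Y., Nuyens, D. and Ullrich, M. (2019). Lattice rules with random $n$ achieve nearly the optimal $\mathcal{O}(n^{-\alpha-1/2})$ error independently of the dimension. {\it J. Approx. Theory} {\bf 240}, 96--113. arXiv:1706.04502.

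\item Parr, W. C. and Schucany, W. R. (1982). Jackknifing L-statistics with smooth weight functions. {\it J. Amer. Statist. Assoc.} {\bf 77}, 629--638.

\item Strichartz, R. S. (1990). Fourier asymptotics of fractal measures. {\it J. Funct. Anal.} {\bf 89}, 154--187.
\end{description}

\end{document}
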